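\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\nodes}{{\mathcal{N}}}
\newcommand{\arcs}{{\mathcal{A}}}
\newcommand{\ball}{{\mathcal{B}}}
\newcommand{\LL}{{\mathcal{L}}}
\newcommand{\conv}{{\mathrm{conv}}}
\newcommand{\hull}{{\mathrm{hull}}}
\newcommand{\gen}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{data}{Data}
\newtheorem{example}{Example}

\begin{document}

\title{An extreme-point criterion for consensus under time-dependent
communication in compact metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
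\maketitle

\begin{abstract}
Moreau proved that agents in Euclidean space who move into the relative
interior of the convex hull of the states they know reach consensus
uniformly exactly when the communication graphs are uniformly rooted. We
ask what can take the place of convexity. Our agents live in a compact
metric space, hear each other with bounded delays, and follow a closed
update rule under which every point has arbitrarily small invariant
neighborhoods. The convex hull is replaced by a prescribed region of
allowed moves. A point of a finite set is called extreme if no allowed move
produces it from that set. For open regions, and for monotone regions with
closed hulls, we show that Moreau's theorem holds for all rules in the
region and all numbers of agents if and only if every finite set with at
least two points has two extreme points. For monotone regions with closed
hulls, his theorem on bidirectional communication holds if and only if
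every nonempty finite set has one extreme point. An example shows that the
first criterion fails if no regularity is required of the region. For
arbitrary rules in the model we give a sufficient test on compact sets.
\\[2ex] {\bf Keywords:} multi-agent systems, consensus, switching graphs,
extreme points, minimal sets.
\end{abstract}

\section{Introduction}

A consensus theorem has a hypothesis on the network and a hypothesis on the
way in which agents use what they hear. In the theorems of
Moreau~\cite{Mo} the second hypothesis is strict convexity: the next state
of an agent lies in the relative interior of the convex hull of its own
state and those of its neighbors. Under this hypothesis, consensus is
uniformly globally attractive if and only if the union of the graphs over
every interval of some fixed length has a root~\cite[Theorem~3]{Mo}. For
bidirectional graphs, connectivity over every unbounded interval is
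equivalent to global attractivity~\cite[Theorem~4]{Mo}. These statements
are exact on the side of the network. On the side of the rule they are only
sufficient, and non-strict convexity and non-Euclidean state spaces are
explicitly left aside in~\cite[Remarks~2 and~3]{Mo}.

The hypothesis on the rule has since been relaxed several times. The
closest work is that of Angeli and Bliman~\cite{AnBl}. They allow bounded
delays and replace the convex hull by a continuous hull operator on
Euclidean space. Its values must be bi-Lipschitz images of convex sets, and
it must satisfy axioms on boundary faces and intrinsic diameters. Lorenz
and Lorenz~\cite{LoLo} dispense with graphs and treat maps that shrink a
generalized hull of the whole group; they also point out that the available
conditions are not sharp. In continuous time, Thunberg and Hu~\cite{ThHu}
assume a Lyapunov function of one state for strongly connected networks and
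of two states for rooted networks. Barycentric updates have been studied in
Hadamard spaces~\cite{Gr} and for probability measures on the
line~\cite{BiDo}. Manfredi and Angeli~\cite{MaAn} give exact graph
conditions for scalar monotone systems with one-sided interactions. For
linear updates, bidirectionality has been weakened to
cut-balance~\cite{HeTs}, also with delays~\cite{Ch}. We know of no earlier
characterization of the constraints on the rule that can replace convexity
in Moreau's theorems.

We give such a characterization for two classes of constraints, which we
call regions. The state space is any compact metric space. The rules are
closed and locally stable (Assumptions~\ref{a:closed} and~\ref{a:local}),
and delays are bounded. For regions that are open, or monotone with closed
hulls, Moreau's main theorem holds exactly when every finite set with at
least two points has \emph{two} extreme points (Theorem~\ref{t:main}). For
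monotone regions with closed hulls, his bidirectional theorem holds exactly
when every nonempty finite set has \emph{one} extreme point
(Theorem~\ref{t:bi}). His two results are recovered from the fact that a
polytope other than a point has two vertices. For the monotone regions
covered by these theorems there is a further consequence: whenever
switching and delays can prevent consensus, some rule in the region already
has a non-consensus equilibrium on a fixed graph, possibly with more agents.

Counting the agents at an extreme point is Moreau's idea, and our
bidirectional proof adapts his argument. Angeli and Bliman derive from
their axioms that every set other than a singleton has two points on the
relative boundary of its hull~\cite[Lemma~3]{AnBl}. What is new here is
that a condition of this kind is sufficient without those axioms, and that
it is necessary. We have no diameter or Lyapunov function to decrease.
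Instead we pass to a minimal set of trajectories, in the sense of Birkhoff,
and extract from it a set of states that reproduces itself.

Section~\ref{s:example} gives an example on which Moreau's two theorems
part ways. Sections~\ref{s:model} and~\ref{s:stab} set up the model and the
stability notions. Section~\ref{s:uga} contains the main theorem and
Section~\ref{s:bi} the bidirectional one. The Appendix gives a convenient
sufficient condition and the proofs for the example.

\subsection*{Notation and terminology}

Throughout, $(X,\rho)$ is a compact metric space with at least two points,
and $\ball(p,\varepsilon)$ is an open ball. An \emph{input} is a tuple
$s=(s_0,\dots,s_d)$ of points of~$X$, with $d\geq0$. It is \emph{mixed} if
its entries are not all equal, and it \emph{lies in} $A\subseteq X$ if all
its entries do. A \emph{move} is a pair $(s,y)$ of an input and an
\emph{output} $y\in X$. Moves carry the topology of the disjoint union of
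the spaces $X^{d+1}\times X$. For a set $E$ of moves and $A\subseteq X$ we
put
\[
E(A)=\{y:\ (s,y)\in E\mbox{ for some \emph{mixed} input $s$ lying in }A\}.
\]

\section{Example}
\label{s:example}

We begin with the graph notions used in the paper. Graphs are directed,
have node set $\nodes=\{1,\dots,n\}$ and have no self-loops. If $(j,k)$ is
an arc, then $j$ is a \emph{neighbor} of~$k$, and $k$ \emph{hears}~$j$.

\begin{definition}[connectivity]
A graph is \emph{rooted} if some node has a directed path to every other
node. A sequence of graphs $(\nodes,\arcs(t))$ is rooted \emph{across} an
interval if the union of its graphs over that interval is rooted. It is
\emph{uniformly rooted} if, for some~$T$, it is rooted across $[t,t+T]$ for
all~$t$. It is \emph{reciprocal} if, for every~$t$, each arc of $\arcs(t)$
lies on a directed cycle of $\arcs(t)$.
\end{definition}

Rooted graphs are called weakly connected in~\cite{Mo}. A graph fails to be
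rooted if and only if there are two disjoint nonempty sets of nodes,
neither of which is entered by an arc~\cite[Theorem~5]{Mo}. Bidirectional
sequences are reciprocal. In a reciprocal sequence, an arc enters a given
set of nodes at time~$t$ if and only if an arc leaves it at time~$t$. This
is the graph form of cut-balance~\cite{HeTs,Ch}.

Suppose that the agents must agree on a planar vector that is defined only
up to an $m$-fold rotation, such as the orientation and strength of a
pattern with that symmetry. Let $X_m$ be the closed unit disc of~$\C$
modulo multiplication by $\omega=e^{2\pi i/m}$, with
$\rho([z],[w])=\min_r|z-\omega^rw|$. This is a flat cone of angle $2\pi/m$.
Each agent moves to a least-squares mean:
\begin{equation}\label{e:cone}
x_k(t+1)\in\operatorname*{argmin}_{y\in X_m}
\Big(\rho(y,x_k(t))^2+\sum_{j:\,(j,k)\in\arcs(t)}\rho(y,x_j(t))^2\Big).
\end{equation}

\begin{proposition}[unidirectional]\label{p:uni}
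If $m\leq2$, then on every uniformly rooted sequence every solution
of~\eqref{e:cone} converges to consensus. If $m\geq3$, then \eqref{e:cone}
has a non-consensus equilibrium on a fixed rooted graph with seven nodes.
\end{proposition}

\begin{proposition}[bidirectional]\label{p:bi}
Let $m\geq1$. On every reciprocal sequence that is rooted across
$[t,\infty)$ for all~$t$, every solution of~\eqref{e:cone} converges to
consensus.
\end{proposition}

\subsection{Discussion of Propositions~\ref{p:uni} and~\ref{p:bi}}
\begin{enumerate}
\item For $m=1$ this is linear averaging. For $m\geq2$ shortest paths are
not unique, so $X_m$ is neither a convex Euclidean set nor a Hadamard
space.
\item For $m\geq3$ one of Moreau's theorems survives and the other does
not. The two theorems therefore need different things from the rule,
although \cite{Mo} proves them under one assumption. A related distinction
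between levels of convexity is known for martingales on
manifolds~\cite{Ke}.
\item The equilibrium in Proposition~\ref{p:uni} is a loop of agents around
the apex, held by a leader. It is a finite set with only one extreme point.
\end{enumerate}

\section{Multi-agent dynamics}
\label{s:model}

\begin{data}[communication]
A number of agents $n$, a delay bound $D\geq0$, and a sequence of graphs
$(\nodes,\arcs(t))$, $t\in\N$.
\end{data}

\begin{data}[updates]
A set $F$ of moves.
\end{data}

A \emph{solution} starting at $t_0$ is a sequence $x(t)\in X^n$,
$t\geq t_0-D$, such that for all $t\geq t_0$ and all $k\in\nodes$
\begin{equation}\label{e:dyn}
\Big(\big(x_k(t),x_{j_1}(t-\tau_1),\dots,x_{j_d}(t-\tau_d)\big),\
x_k(t+1)\Big)\in F.
\end{equation}
Here $j_1,\dots,j_d$ are the neighbors of $k$ at time~$t$ in some order,
and $\tau_i\in\{0,\dots,D\}$. The order and the delays may depend on $k$
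and~$t$. We call the ordered neighbor lists and delays of all agents the
\emph{pattern} at time~$t$. It determines the graph and ranges over a
finite set~$\Pi$. The \emph{history} at time $t$ is the tuple of all
$x_k(u)$ with $t-D\leq u\leq t$. An \emph{equilibrium} is a constant
solution. A solution \emph{converges to consensus} if all $x_k(t)$ tend to
one point. Since an input may have many outputs, the agents need not be
identical or time-invariant.

Call $W\subseteq X$ \emph{invariant} if $F(W)\subseteq W$.

\begin{assumption}[closedness]\label{a:closed}
The set $F$ is closed, every input has at least one output in~$F$, and the
only output of $(p,\dots,p)$ is~$p$.
\end{assumption}

\begin{assumption}[local stability]\label{a:local}
Every point of $X$ has invariant neighborhoods of arbitrarily small
diameter.
\end{assumption}

A \emph{rule} is a set $F$ that satisfies both assumptions. If a history of
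a solution lies in an invariant set, then so do all later states. The next
definition generalizes Moreau's convexity constraint.

\begin{definition}[region, extreme point]
Let $H$ be a set of moves with mixed inputs. A rule \emph{obeys} $H$ if all
its moves with mixed input belong to~$H$. We call $H$ a \emph{region} if
some rule obeys it. The \emph{extreme points} of a set $K\subseteq X$ are
the points of $K\setminus H(K)$.
\end{definition}

A \emph{derivation} from $A\subseteq X$ is a nonempty finite list of moves
of~$H$ in which every input entry belongs to~$A$ or is an earlier output.
Let $\gen{A}$ be the set of all outputs of such derivations, and put
$\hull(A)=A\cup\gen{A}$. The hull of a tuple is the hull of its set of
entries. By concatenating derivations we obtain
\begin{equation}\label{e:hull}
H(\hull(A))\subseteq\gen{\hull(A)}=\gen{A}.
\end{equation}
In particular, hulls are invariant for every rule obeying~$H$.

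\begin{definition}[regularity]
A region $H$
\begin{enumerate}
\item is \emph{open} if it is an open set of moves;
\item is \emph{monotone} if $(s,y)\in H$ implies $(s',y)\in H$ whenever
every entry of $s$ is an entry of~$s'$;
\item \emph{has closed hulls} if $\{(c,y)\in X^r\times X:y\in\hull(c)\}$ is
closed for every $r\geq1$.
\end{enumerate}
\end{definition}

Openness says that an allowed move remains allowed after a small error.
Monotonicity says that knowing more states never forbids a move.

\begin{example}[strict convexity]\label{x:conv}
Let $X$ be a compact convex Euclidean set. Let $H_{\conv}$ consist of the
moves $(s,y)$ in which $y\in\conv(s)$ and $y$ is not a vertex of
$\conv(s)$. The arithmetic mean obeys $H_{\conv}$. This region is monotone,
and $\hull(c)=\conv(c)$, so it has closed hulls. The extreme points of a
finite set are the vertices of its convex hull.

Consider a system satisfying the assumptions of~\cite{Mo}, with continuous
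compact-valued maps $e_k(\arcs)$, and let $X$ be a closed ball containing
the initial states under consideration. Let $F$ consist of all arithmetic
mean moves, together with all moves whose input lists $x_k$ and the states
of the neighbors of $k$ in~$\arcs$, and whose output lies in
$e_k(\arcs)(x)$, for some $k$, $\arcs$ and $x\in X^n$. Then $F$ is closed
and convex sets are invariant. So $F$ is a rule obeying $H_{\conv}$, and
the trajectories of the system solve~\eqref{e:dyn} with $D=0$. Hence
Theorems~\ref{t:main} and~\ref{t:bi} below
contain~\cite[Theorems~3 and~4]{Mo}.
\end{example}

\begin{example}[non-strict convexity]\label{x:lex}
On the same $X$, allow every $y\in\conv(s)$ except the lexicographically
least and greatest entries of~$s$. All other vertices are now permitted.
This region is monotone and its hulls are convex hulls. The
lexicographically least and greatest points of a finite set are extreme.
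\end{example}

\begin{example}[balls]\label{x:ball}
On any $X$, allow $(s,y)$ if
\[
\rho(y,p)<\max_j\rho(s_j,p)\qquad\mbox{for all }p\in X.
\]
This set of moves is monotone, and it is open because $X$ is compact. Let
$K$ be finite with at least two points. A point $q\in K$ farthest from a
given point is extreme, and so is a point of $K$ farthest from~$q$. If $X$
is a Euclidean convex body of dimension at least two, the arithmetic mean
obeys this region, and by openness some allowed outputs lie outside
$\conv(s)$.
\end{example}

Two elementary facts will be used repeatedly.

\begin{lemma}\label{l:add}
If $F$ is a rule and $E$ is a compact set of moves with mixed inputs, then
$F\cup E$ is a rule.
\end{lemma}
\begin{proof}
Assumption~\ref{a:closed} is clear. The inputs in $E$ have diameters
bounded below by some $\delta>0$. An $F$-invariant set of diameter less
than~$\delta$ contains none of them, so it remains invariant.
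\end{proof}

\begin{lemma}\label{l:finite}
Let $S$ and $P$ be finite sets with
$\emptyset\neq S\subseteq\gen{S\cup P}$. Then some finite set with at least
two points has all its extreme points in~$P$.
\end{lemma}
\begin{proof}
Choose a derivation from $S\cup P$ whose outputs include all points of~$S$.
Let $K$ consist of $P$ and all its outputs. Every input of the derivation
lies in~$K$, so $K\setminus P\subseteq H(K)$. These inputs are mixed, so
$K$ has at least two points.
\end{proof}

\begin{remark}[non-compact spaces]
As in Example~\ref{x:conv}, our sufficient conditions apply to a
non-compact space whenever the initial states lie in a compact invariant
set. We claim nothing beyond that case.
\end{remark}

\section{Stability definitions}
\label{s:stab}

We use the attractivity notions of~\cite{Mo}, written for a compact state
space.

\begin{definition}[attractivity]
System~\eqref{e:dyn} is \emph{globally attractive} if for all
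$\varepsilon>0$ and $t_0$ there is $N$ with the following property: for
every solution starting at $t_0$ there is $p\in X$ such that
$x_k(t)\in\ball(p,\varepsilon)$ for all $k$ and all $t\geq t_0+N$. It is
\emph{uniformly} globally attractive if $N$ can be chosen independently
of~$t_0$.
\end{definition}

Global attractivity implies that every solution converges to consensus. We
give names to the conclusions of Moreau's two theorems, extended to delays
and to reciprocal sequences.

\begin{definition}[properties (U) and (B)]
A rule has \emph{property}~(U) if, for all $n$, all $D$ and all graph
sequences, \eqref{e:dyn} is uniformly globally attractive exactly when the
sequence is uniformly rooted. It has \emph{property}~(B) if, for all $n$,
all $D$ and all reciprocal sequences, \eqref{e:dyn} is globally attractive
exactly when the sequence is rooted across $[t,\infty)$ for every~$t$.
\end{definition}

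Assumption~\ref{a:local} is Lyapunov stability of consensus, with a margin
that does not depend on the network.

\begin{proposition}[stability]\label{p:stab}
Let $F$ satisfy Assumption~\ref{a:closed}. Then Assumption~\ref{a:local}
holds if and only if for all $p\in X$ and $\varepsilon>0$ there is
$\delta>0$ such that, for all $n$, $D$ and graph sequences, every solution
with initial history in $\ball(p,\delta)$ stays in $\ball(p,\varepsilon)$.
\end{proposition}
\begin{proof}
(Only if.) Take an invariant neighborhood of $p$ inside
$\ball(p,\varepsilon)$.

(If.) Let $W$ be the set of all states attained by undelayed solutions
starting in $\ball(p,\delta)$, for any $n$ and any graphs. Then
$\ball(p,\delta)\subseteq W\subseteq\ball(p,\varepsilon)$. Take a move of
$F$ with input in~$W$. For each entry, run a separate network until one of
its agents attains that entry, and then give it the empty graph. Regard
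these networks as a single one and let the chosen agents perform the move.
Its output lies in~$W$, so $W$ is invariant.
\end{proof}

\begin{lemma}\label{l:basic}
Let $F$ be a rule.
\begin{enumerate}[(i)]
\item For every $\varepsilon>0$ there is $\delta>0$ such that, once a
history has diameter less than~$\delta$, this history and all later states
lie in one ball of radius~$\varepsilon$.
\item If, for given $n$, $D$ and graphs, every solution converges to
consensus, then \eqref{e:dyn} is globally attractive.
\item Uniform global attractivity implies that the sequence is uniformly
rooted. Global attractivity implies that it is rooted across $[t,\infty)$
for all~$t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each $p$ choose an invariant neighborhood inside
$\ball(p,\varepsilon)$. Let $\delta$ be a Lebesgue number of the cover
of~$X$ by their interiors.

(ii) Fix $t_0$ and $\varepsilon$, and take $\delta$ from~(i). The solutions
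starting at~$t_0$, recorded with their patterns, form a compact set in the
product topology, because $F$ is closed. The open conditions ``the history
at time $t$ has diameter less than~$\delta$'' cover this set. Finitely many
of them suffice, and (i) gives~$N$.

(iii) This is the argument of~\cite{Mo}. Suppose that the sequence is not
rooted across an interval. Take two disjoint nonempty sets of agents that
no arc enters during that interval, and give them constant initial
histories $a$ and $b\neq a$. They keep these states throughout the
interval. For $\varepsilon<\rho(a,b)/2$, arbitrarily long intervals of this
kind exclude uniform global attractivity, and an unbounded one excludes
global attractivity.
\end{proof}

\section{Uniform global attractivity}
\label{s:uga}

Our main result follows. The \emph{leader graph} on $n$ nodes is the graph
in which one agent hears nobody and every other agent hears all the others.

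\begin{theorem}[two extreme points]\label{t:main}
Let $H$ be a region that is open, or is monotone and has closed hulls. The
following statements are equivalent.
\begin{enumerate}[(a)]
\item Every rule obeying $H$ has property~\emph{(U)}.
\item For every rule obeying $H$ and every $n$, every undelayed solution on
a periodic, uniformly rooted sequence converges to consensus.
\item Every finite subset of $X$ with at least two points has at least two
extreme points.
\end{enumerate}
If $H$ is monotone, they are also equivalent to the following.
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item No rule obeying $H$ has a non-consensus equilibrium on a leader
graph.
\end{enumerate}
\end{theorem}

If compact sets are tested in place of finite ones, sufficiency needs no
region and no regularity.

\begin{theorem}[compact test]\label{t:compact}
Let $F$ be a rule. Suppose that there is no nonempty compact $K\subseteq X$
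and point $p\in X$ with $K\subseteq F(K\cup\{p\})$. Then $F$ has
property~\emph{(U)}.
\end{theorem}

Both theorems rest on the next lemma. It also shows that the time $N$ in
property~(U) can be chosen to depend only on $F$, $n$, $D$, $T$
and~$\varepsilon$.

\begin{lemma}[self-reproducing set]\label{l:min}
Let $F$ be a rule and fix $n$, $D$, $T$ and $\varepsilon$. Suppose that no
single $N$ satisfies the definition of attractivity for all $t_0$ and all
sequences that are rooted across every $[t,t+T]$. Then there are a nonempty
compact set $K$, a set $P$ with at most one point, and a nonempty finite
set $S\subseteq K$, such that
\begin{enumerate}[(i)]
\item $K\subseteq F(K\cup P)$;
\item every closed invariant set containing $S\cup P$ contains $K$.
\end{enumerate}
If the hypothesis holds with ``strongly connected'' in place of ``rooted'',
then the conclusion holds with $P=\emptyset$.
\end{lemma}

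\begin{proof}
(A minimal set.) Take $\delta$ from Lemma~\ref{l:basic}(i). Let $\Sigma$ be
the set of two-sided sequences of states and patterns in
$(X^n\times\Pi)^\Z$ such that, for every $t\in\Z$:
\begin{itemize}
\item relation~\eqref{e:dyn} holds for all agents at time $t$;
\item the graphs are rooted across $[t,t+T]$;
\item the history at time $t$ has diameter at least $\delta$.
\end{itemize}
Each condition is closed and involves finitely many times. Hence $\Sigma$
is compact, and the time shift maps it onto itself.

By hypothesis and the choice of~$\delta$, for every $N$ there is a solution
on an admissible graph sequence whose histories at times $t_0,\dots,t_0+2N$
all have diameter at least~$\delta$. Shift time $t_0+N$ to~$0$, extend
arbitrarily to the past, and take a limit point as $N\to\infty$. This point
belongs to~$\Sigma$, so $\Sigma\neq\emptyset$.

By Zorn's lemma, $\Sigma$ contains a minimal nonempty closed set $M$ that
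the shift maps onto itself. The $\alpha$-limit and $\omega$-limit sets of
any $\xi\in M$ are sets of the same kind, so both equal~$M$. Thus the
backward shifts of $\xi$ are dense in~$M$, and so are its forward shifts.

(Active and passive agents.) Call agent $k$ \emph{active} if it has a mixed
input at some time in some element of~$M$, and \emph{passive} otherwise.
For active~$k$, the elements of $M$ in which $k$ has a mixed input at
time~$0$ form a nonempty relatively open set. By density of backward
shifts, $k$ therefore has a mixed input at some negative time in
\emph{every} element of~$M$. A passive agent $k$ never moves. By density,
its state is the same point $p_k$ in all elements of~$M$. Writing
$\xi_k(t)$ for the states in~$\xi$, put
\[
K=\{\xi_k(0):\xi\in M,\ k\mbox{ active}\},\qquad
P=\{p_k:k\mbox{ passive}\}\setminus K.
\]
The set $K$ is compact. By shift invariance it contains the states of the
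active agents at all times. Every state occurring in~$M$ lies in $K\cup P$.

(The size of $P$.) For $p\in P$, let $\LL_p$ be the nonempty set of passive
agents located at~$p$. Suppose that $k\in\LL_p$ hears $j$ at some time in
some element of~$M$. The input of $k$ is not mixed, so the state received
from $j$ is~$p$. Since $p\notin K$, agent $j$ is passive and belongs
to~$\LL_p$. So no arc ever enters~$\LL_p$. The sets $\LL_p$ are disjoint,
and rootedness gives $|P|\leq1$. Histories have positive diameter and lie
in $K\cup P$, so $K\neq\emptyset$ and some agent is active. Thus $\LL_p$ is
a proper subset of~$\nodes$. If $\Sigma$ is defined with strong
connectivity in place of rootedness, this forces $P=\emptyset$.

(Property (i).) Let $y=\xi_k(0)$ with $\xi\in M$ and $k$ active. Let $u$ be
the last negative time at which $k$ has a mixed input in~$\xi$. Agent $k$
does not move between times $u+1$ and~$0$. So $y$ is the output of its move
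at time~$u$, whose input is mixed and lies in $K\cup P$.

(Property (ii).) Fix $\xi\in M$, and let $S$ consist of the points of $K$
that occur in its history at time~$0$. This set is nonempty because some
agent is active, and the history lies in $S\cup P$. An invariant set
containing $S\cup P$ contains all $\xi_k(t)$ with $t\geq0$. If it is
closed, it contains $K$ by density of the forward shifts of~$\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:compact}]
The hypothesis excludes conclusion~(i) of Lemma~\ref{l:min}. Hence
uniformly rooted sequences give uniform global attractivity. The converse
is Lemma~\ref{l:basic}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The implications (a)$\Rightarrow$(b)$\Rightarrow$(d) are immediate.

((c)$\Rightarrow$(a).) Suppose that a rule obeying $H$ lacks property~(U).
By Lemma~\ref{l:basic}(iii), uniform global attractivity fails on some
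uniformly rooted sequence. So Lemma~\ref{l:min} provides $K$, $P$ and $S$,
with $K\subseteq H(K\cup P)$.

Let $H$ be open. The sets $\{y:(s,y)\in H\}$, with $s$ lying in $K\cup P$,
are open and cover~$K$. Choose a finite subcover, and let $S'$ consist of
those entries of its inputs that belong to~$K$. This set is nonempty,
because the inputs are mixed and $|P|\leq1$. We have
\[
S'\subseteq K\subseteq H(S'\cup P)\subseteq\gen{S'\cup P}.
\]
Let $H$ have closed hulls instead. Then $\hull(S\cup P)$ is closed and
invariant, so it contains~$K$. By~\eqref{e:hull},
\[
S\subseteq K\subseteq H(K\cup P)\subseteq H(\hull(S\cup P))
\subseteq\gen{S\cup P}.
\]
In both cases Lemma~\ref{l:finite} gives a finite set with at least two
points and at most one extreme point, contradicting~(c).

For the remaining implications, suppose that (c) fails. Then there are a
finite set $K$ with at least two points and a point $p\in K$ such that
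$K\setminus\{p\}\subseteq H(K)$. Fix a rule $F$ obeying~$H$.

((d)$\Rightarrow$(c) for monotone $H$.) Put one agent at each point of $K$,
and use the leader graph with the leader at~$p$. The input $s$ of the agent
at $y\neq p$ lists all of~$K$, so $(s,y)\in H$ by monotonicity. Add these
finitely many moves to~$F$. By Lemma~\ref{l:add} the result is a rule
obeying~$H$. Our configuration is an equilibrium for it, so (d) fails.

((b)$\Rightarrow$(c) for open $H$.) Now a move that produces $y$ may
require the agent to start somewhere other than~$y$. We use switching to
bring it there. Assume~(b). Applied to $F$ and two agents joined by a
single arc, it shows that an agent who keeps hearing only a stationary
agent converges to the position of that agent.

For each $y\in K\setminus\{p\}$ fix a move $(s^y,y)\in H$ with
$s^y=(s^y_0,\dots,s^y_d)$ lying in~$K$, where $d$ may depend on~$y$. Let
$r\geq2$ be the greatest length of these inputs. Put $r$ agents at each
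point of~$K$, and call one of the agents at~$p$ the leader. In a first
step, the other agents at $p$ hear the leader, and nobody moves. Then the
agents at the points $y\neq p$ take turns. During the turn of one agent,
all the others hear nobody. That agent does the following.
\begin{enumerate}
\item It hears the leader for one step and makes a move of $F$.
\item It hears another agent located at $s^y_0$ and makes moves of $F$,
until its state $a$ is so close to $s^y_0$ that
$((a,s^y_1,\dots,s^y_d),y)\in H$. This takes finitely many steps because
$H$ is open.
\item It hears $d$ distinct other agents located at $s^y_1,\dots,s^y_d$,
and returns to $y$ by the move just displayed. These agents exist, since at
least $r-1\geq d$ others are at each point of~$K$.
\end{enumerate}
Add to $F$ the finitely many moves used in step~3. By Lemma~\ref{l:add}
this gives a rule obeying~$H$. After the last turn the initial
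configuration is restored, so we can repeat the same graphs and moves
forever. Every other agent hears the leader in every period, so the
periodic graph sequence is uniformly rooted. At the start of every period
the agents occupy all of~$K$. This contradicts~(b).
\end{proof}

\subsection{Counterexample}
\label{s:counter}

Monotonicity alone does not make (c) sufficient. Let $X\subseteq\R^3$ be a
solid right circular cone with apex~$a$, and let $C$ be the circle bounding
its base. Let $R$ rotate $C$ by an irrational multiple of~$2\pi$. Add to
the arithmetic mean the moves $((z,a),Rz)$ with $z\in C$. By
Lemma~\ref{l:add} this gives a rule. It obeys the monotone region
\[
H=H_{\conv}\cup\{(s,Rz):z\in C,\mbox{ and $z$ and $a$ are entries of }s\}.
\]

\begin{proposition}\label{p:counter}
This region satisfies statement \emph{(c)} of Theorem~\ref{t:main}, but not
statement~\emph{(b)}.
\end{proposition}
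\begin{proof}
Let $K$ be finite with at least two points. If $a\notin K$ or
$K\cap C=\emptyset$, all vertices of $\conv(K)$ are extreme. Otherwise
there is $z\in K\cap C$ with $R^{-1}z\notin K$, since $R$ has no periodic
points. Both $a$ and $z$ are vertices of $\conv(K)$, and no added move
produces them from~$K$. So (c) holds. However, an agent on $C$ who hears a
stationary agent at~$a$ may travel around $C$ forever.
\end{proof}

\subsection{Discussion of Theorem~\ref{t:main} and the counterexample}
\begin{enumerate}
\item The region in Proposition~\ref{p:counter} is not open, and its hulls
are not closed. The obstruction is the infinite compact set~$C$, which the
test of Theorem~\ref{t:compact} detects.
\item Examples~\ref{x:conv}--\ref{x:ball} satisfy~(c). So in dimension at
least two Moreau's theorem survives when agents may move to vertices of the
local convex hull (Example~\ref{x:lex}), and when they may leave that hull
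(Example~\ref{x:ball}).
\item On an interval, no monotone region strictly larger than $H_{\conv}$
satisfies~(a). Such a region contains a move $(s,y)$ with, say,
$y\geq\max_js_j$. The set formed by $y$ and the entries of $s$ then has no
extreme point other than possibly its minimum. So (c) fails, and the proof
of (d)$\Rightarrow$(c) used only monotonicity.
\end{enumerate}

\section{Bidirectional communication}
\label{s:bi}

With reciprocal communication, one extreme point is enough, and the waiting
times between contacts may be unbounded.

\begin{theorem}[one extreme point]\label{t:bi}
Let $H$ be a monotone region with closed hulls. The following statements
are equivalent.
\begin{enumerate}[(a)]
\item Every rule obeying $H$ has property~\emph{(B)}.
\item No rule obeying $H$ has a non-consensus equilibrium on a complete
graph.
\item Every nonempty finite subset of $X$ has an extreme point.
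\end{enumerate}
\end{theorem}

The proof uses the following form of Moreau's counting argument.

\begin{lemma}\label{l:count}
Consider a rule $F$ and a solution on a reciprocal sequence that is rooted
across $[t,\infty)$ for all~$t$. Let $\Omega\subseteq X$ be the set of all
limit points of the sequences $x_k(t)$, $k\in\nodes$. Let $U\subseteq X$
satisfy the following conditions.
\begin{enumerate}[(i)]
\item A move of $F$ whose input lies in $\Omega$ and has an entry in $U$
has its output in~$U$.
\item If tuples $c^q$ converge to a tuple lying in $\Omega\cap U$, and
$y_q$ belongs to the smallest invariant set containing the entries
of~$c^q$, then all limit points of $(y_q)$ lie in~$U$.
\end{enumerate}
Then $\Omega\subseteq U$ or $\Omega\cap U=\emptyset$.
\end{lemma}

\begin{proof}
Let $\Lambda\subseteq(X^n\times\Pi)^\Z$ be the set of limit points of the
forward shifts of the solution, recorded with its patterns. This set is
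shift-invariant. Its elements satisfy~\eqref{e:dyn} at all times, and the
states occurring in them are exactly the points of~$\Omega$. For
$\xi\in\Lambda$ put $J(\xi,t)=\{k:\xi_k(t)\in U\}$. The current state of an
agent is an entry of its input, so (i) gives
$J(\xi,t)\subseteq J(\xi,t+1)$.

Suppose that $\Omega$ meets~$U$. Choose $\xi\in\Lambda$ for which
$J=J(\xi,0)$ has the largest possible size. Then $J\neq\emptyset$, and
$J(\xi,t)=J$ for all $t\geq0$. Choose times $t_q\to\infty$ at which the
histories of the solution converge to the history of $\xi$ at time~$D$. Let
$c^q$ be the part of the history at~$t_q$ that belongs to the agents
in~$J$. These tuples converge to a tuple lying in $\Omega\cap U$.

If $J=\nodes$, then (ii) gives $\Omega\subseteq U$, since every point
of~$\Omega$ is a limit of states $y_q$ attained after time~$t_q$.

Suppose that $J\neq\nodes$. By rootedness, some arc joins $J$ and its
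complement at a time at least~$t_q$. By reciprocity, arcs then cross in
both directions. Let $t_q'\geq t_q$ be the first such time. Before it, the
agents in $J$ hear only each other. So their states at all times in
$[t_q-D,t_q']$ lie in the smallest invariant set containing the entries
of~$c^q$. Pass to a subsequence along which the shifts by $t_q'$ converge
to some $\eta\in\Lambda$. By~(ii), $\eta_k(u)\in U$ for all $k\in J$ and
$-D\leq u\leq0$. Since $\Pi$ is finite, the graph of $\eta$ at time~$0$ has
an arc from $J$ to some $l\notin J$. Thus the input of $l$ has an entry
in~$U$, and (i) gives $J\cup\{l\}\subseteq J(\eta,1)$. This contradicts the
choice of~$J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bi}]
The implication (a)$\Rightarrow$(b) is immediate.

((b)$\Rightarrow$(c).) Let $K$ be finite and nonempty, with
$K\subseteq H(K)$. It has at least two points. Put one agent at each point
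and use the complete graph. By monotonicity, the moves that keep the agents
in place belong to~$H$. Add them to a rule obeying~$H$, using
Lemma~\ref{l:add}. Then (b) fails.

((c)$\Rightarrow$(a).) By Lemma~\ref{l:basic}(ii) and~(iii), it suffices to
show that the set $\Omega$ in Lemma~\ref{l:count} is a single point. Let
$S\subseteq\Omega$ be the set of entries of a limit point of the histories.
All states after a given time lie in the hull of the history at that time.
Since $H$ has closed hulls, $\Omega\subseteq\hull(S)$. Hence
$\gen{\Omega}\subseteq\gen{S}$ by~\eqref{e:hull}. By (c) and
Lemma~\ref{l:finite} with $P=\emptyset$, there is a point
$v\in S\setminus\gen{S}$.

Put $U=X\setminus\{v\}$. A mixed input in $\Omega$ has its outputs in
$\gen{S}\subseteq U$, and any other input returns its own entry. This gives
condition~(i) of Lemma~\ref{l:count}. In condition~(ii) we have
$y_q\in\hull(c^q)$. If $c$ is the limit of the~$c^q$, every limit point of
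$(y_q)$ therefore lies in $\hull(c)$. So it is an entry of~$c$ or a point
of~$\gen{S}$, and in both cases it lies in~$U$. Since
$v\in\Omega\setminus U$, the lemma gives $\Omega=\{v\}$.
\end{proof}

We do not have an exact criterion for property~(B) in open regions. For
open monotone regions, one extreme point characterizes a uniform statement
instead.

\begin{proposition}[strong connectivity]\label{p:strong}
Let $H$ be a monotone region that is open or has closed hulls. Then every
nonempty finite set has an extreme point if and only if the following
holds: for every rule obeying~$H$ and all $n$, $D$ and $T$, system
\eqref{e:dyn} is uniformly globally attractive on every sequence that is
strongly connected across each $[t,t+T]$.
\end{proposition}
\begin{proof}
(Only if.) Repeat the proof of (c)$\Rightarrow$(a) in Theorem~\ref{t:main},
with $P=\emptyset$ from the last sentence of Lemma~\ref{l:min}. If
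attractivity fails, it produces a nonempty finite set without extreme
points. (If.) Repeat the proof of (b)$\Rightarrow$(c) in
Theorem~\ref{t:bi}, which uses only monotonicity.
\end{proof}

\section{Conclusion}

For closed, locally stable rules on a compact metric space, and for regions
that are open or are monotone with closed hulls, Moreau's main theorem
depends on a single feature of convexity: a finite set other than a point
has two extreme points. This feature is necessary, and it is sufficient
even with bounded delays. For monotone regions with closed hulls, the
bidirectional theorem needs exactly one extreme point. The cones of
Section~\ref{s:example} show that the two theorems do separate for a
natural averaging rule.

Our proofs use compactness and give no rate of convergence. They also leave
open the exact condition for the bidirectional theorem in open regions.

\appendix

\section{Test functions}

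Let $F$ satisfy Assumption~\ref{a:closed}. A continuous function
$\varphi:X\to\R$ is a \emph{test function} if every move $(s,y)\in F$
satisfies $\varphi(y)\leq\max_j\varphi(s_j)$, with equality only when
$\varphi$ is constant on the entries of~$s$. The sets
$\{\varphi\leq\gamma\}$ are then closed and invariant.

\begin{proposition}\label{p:test}
Let $F$ satisfy Assumption~\ref{a:closed}.
\begin{enumerate}[(i)]
\item If Assumption~\ref{a:local} holds and test functions separate points,
then $F$ has property~\emph{(B)}.
\item If for every ordered pair $p\neq q$ some test function satisfies
$\varphi(q)>\varphi(p)$, then $F$ is a rule with properties \emph{(U)}
and~\emph{(B)}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\varphi$ be a test function. In Lemma~\ref{l:count} take
$U=\{\varphi<\max_\Omega\varphi\}$. The first condition of the lemma
follows from the definition of a test function. The second holds because,
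for large~$q$, the tuples $c^q$ lie in one set $\{\varphi\leq\gamma\}$ with
$\gamma<\max_\Omega\varphi$. Since $\Omega$ is compact,
$\Omega\not\subseteq U$. Hence $\varphi$ is constant on~$\Omega$. This
holds for all test functions, so $\Omega$ is a point. Now apply
Lemma~\ref{l:basic}(ii) and~(iii).

(ii) Fix $p$ and $\varepsilon$. The compact complement of
$\ball(p,\varepsilon)$ is covered by finitely many sets
$\{\varphi_i>\gamma_i\}$, where $\varphi_i$ is a test function and
$\gamma_i>\varphi_i(p)$. Then $\bigcap_i\{\varphi_i\leq\gamma_i\}$ is an
invariant neighborhood of~$p$ inside that ball. So $F$ is a rule, and (i)
gives property~(B).

For property~(U) we check Theorem~\ref{t:compact} by the face argument of
Bauer's maximum principle~\cite{Ba}. Suppose that $K$ is nonempty and
compact, and $K\subseteq F(Z)$ with $Z=K\cup\{p\}$. Call a nonempty closed
set $E\subseteq Z$ a \emph{face} if every move of~$F$ with input in $Z$ and
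output in $E$ has its input in~$E$. The set $Z$ is a face, and the
maximizers of a test function on a face form a face. Since $Z$ contains a
mixed input, it has a point other than~$p$, so some face avoids~$p$. By
Zorn's lemma this face contains a minimal face. All test functions are
constant on the minimal face, so it is a single point $v\in K$. A mixed
input in $Z$ with output $v$ would then lie in $\{v\}$, which is
impossible.
\end{proof}

Part~(ii) covers rules that move into the relative interior of the bounding
box, or of the enclosing polytope with prescribed facet normals, as
in~\cite[Examples~2 and~3]{AnBl}. The facet functionals serve as test
functions. The maximum rule of~\cite[Remark~2]{Mo} on an interval has the
test function $\varphi(x)=-x$, so it has property~(B) by part~(i). It lacks
property~(U), since a follower above its leader never moves.

\section{Proofs for the example}

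Let $F$ be the set of moves defined by~\eqref{e:cone}. It satisfies
Assumption~\ref{a:closed}, because it minimizes a jointly continuous
function over a compact space. For $z_0,\dots,z_d\in\C$ with arithmetic
mean~$z_*$,
\[
\sum_j|z-z_j|^2=(d+1)|z-z_*|^2+\frac1{d+1}\sum_{i<j}|z_i-z_j|^2.
\]
So the outputs of an input are the points $[z_*]$, where the
representatives $z_j$ of its entries minimize the last sum. If one choice
of representatives realizes the distance $\rho$ for every pair, then every
minimizing choice does so. This has two consequences.
\begin{enumerate}
\item[($\alpha$)] If the entries have nonzero representatives whose
pairwise angles are less than $\pi/m$, the only output is their arithmetic
mean.
\item[($\beta$)] If $m=2$ and the entries have representatives on one
closed half-line from~$0$, the only output is their arithmetic mean.
\end{enumerate}
Discs centered at $0$ are invariant, and by~($\alpha$) so are small discs
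around the other points. Hence $F$ is a rule. By Jensen's inequality, every
convex function on~$\C$ that is invariant under multiplication by~$\omega$
gives a test function.

\begin{proof}[Proof of Proposition~\ref{p:bi}]
Let $[a]\neq[b]$ with $|a|\geq|b|$. The test function
$\varphi([z])=\max_r\mathrm{Re}(\overline a\,\omega^rz)$ equals $|a|^2$
at~$[a]$ and is smaller at~$[b]$. Apply Proposition~\ref{p:test}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:uni}]
(The case $m\leq2$.) We apply Theorem~\ref{t:compact}. Suppose that $K$ is
nonempty and compact, with $K\subseteq F(K\cup\{p\})$. Let $\ell$ be a line
through $0$ and a representative of~$p$. The distance to $\ell$ is a test
function that vanishes at~$p$. If its maximum on $K$ were positive, the set
$K_1$ of its maximizers on $K$ would satisfy $K_1\subseteq F(K_1)$. This is
impossible: by strict convexity of~$|z|^2$, a point of largest modulus in
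$K_1$ is not the output of a mixed input in~$K_1$.

So $K\cup\{p\}$ lies in the image of~$\ell$. This image is a segment on
which $F$ is the arithmetic mean, by~($\beta$) when $m=2$. The two
outermost points of $K\cup\{p\}$ on the segment are distinct, and neither
belongs to $F(K\cup\{p\})$. At least one of them lies in~$K$, a
contradiction.

(The case $m\geq3$.) Put $z_k=1+k(\omega-1)/7$ for $k=0,\dots,7$, so that
$[z_7]=[z_0]$. These points lie on a chord of length $2\sin(\pi/m)$ at
distance $\cos(\pi/m)$ from~$0$. A segment of given length on a line
subtends the largest angle when it is centered at the foot of the
perpendicular. Therefore the angle between $z_{k-1}$ and $z_{k+1}$ is at
most
\[
2\arctan\Big(\frac27\tan\frac\pi m\Big)<\frac\pi m.
\]
The last inequality follows from $\tan2\theta\leq3\tan\theta$ for
$\theta=\pi/(2m)\leq\pi/6$. Number seven agents $0,\dots,6$ and place agent
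$k$ at~$[z_k]$. Agent $0$ hears nobody, and agent $k\geq1$ hears agents
$k-1$ and $k+1$ modulo~$7$. This graph is rooted. Since $z_k$ is the
arithmetic mean of $z_{k-1}$, $z_k$ and $z_{k+1}$, fact~($\alpha$) shows
that no agent moves. Finally $|z_1|<|z_0|$, so the equilibrium is not a
consensus.
\end{proof}

\end{document}
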